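# Counting the Missing Actions: A Short Proof of Hardness for Action-Conditioned Predictive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-conditioned self-prediction seeks one state representation that is predictable under every action. Its optimal value is NP-hard to approximate to inverse polynomial additive accuracy in every fixed representation dimension, even for strictly positive, symmetric, rapidly mixing kernels with fixed signal strength. However, the existing proof analyzes the structure of maximizers three times, and the last step needs a tuned penalty and a perturbation estimate. We give a shorter proof that never examines a maximizer. If every pair of basis directions supplied an action, all representations would have the same value, so it suffices to bound the contribution of the missing actions. One greedy pass does this for a single feature, and one orthogonal vector reduces every other dimension to that case. We recover the scalar theorem with the same kernels and constants, and obtain hardness in every fixed dimension with no loss in accuracy. The only result used without proof is the NP-hardness of CLIQUE.

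## 1 Introduction

A state representation is useful for control when an agent can predict how each action will change it. Action-conditioned self-prediction makes this a training objective, with a shared encoder and one linear predictor per action (Khetarpal et al., 2024). Symmetric kernels with a common eigenbasis admit a spectral solution. Anonymous (2027) shows that without such a basis the optimal value is NP-hard to approximate, even when every kernel is positive and mixes rapidly. Theorem 2 of that paper treats a single feature, and its Corollary 3 treats every fixed dimension.

That proof encodes the edges of a graph as actions and then makes three arguments about maximizers. A positive witness and a rescaling show that an optimal feature lies in the span of the graph coordinates. Mass shifting at a maximizer of minimal support gives the identity of Motzkin & Straus (1965). Heavily repeated anchor actions then force the extra dimensions of an optimal representation away from the graph. However, this last step must compress a projector, split off a positive semidefinite remainder, bound the resulting cross terms, and choose a repetition count that dominates them.

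In this paper, we write the objective as a constant minus a sum of squares indexed by nonadjacent vertices, and we bound that sum at every feasible point. Unused basis directions become isolated vertices. Extra representation dimensions become vertices adjacent to everything, which do not appear in the sum. Our contributions are the following.

(1) We prove the scalar value formula and its hardness consequences by a change of basis and one greedy pass. The subspace argument disappears, and no compactness or extremal argument is needed.

(2) We prove an exact value formula in every dimension from the same inequality, with no penalty parameter and no error term. The construction keeps the original state count, signal strength, and spectral gap, and on the hard instances it uses no more actions.

The kernels are those of Anonymous (2027), and the greedy pass is a weighted form of a classical proof of Turán's theorem (Erdős, 1970; Halldórsson & Radhakrishnan, 1997). What we add is the choice of vertices and actions that lets this one inequality settle every dimension. Appendix A gives further attribution.

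## 2 Preliminaries

**Markov dynamics.** An instance lists $M$ symmetric stochastic matrices $T_1,\dots,T_M\in\mathbb{Q}^{s\times s}$, one for each action, with repetitions allowed. All entries are written explicitly in binary. The centered operator of $T_a$ is $T_a-\mathbf{1}\mathbf{1}^\top/s$. Its operator norm is the signal strength, and one minus that norm is the absolute spectral gap.

**Centered and whitened prediction.** A representation $\Phi\in\mathbb{R}^{s\times d}$ is feasible if $\Phi^\top\mathbf{1}=0$ and $\Phi^\top\Phi=I_d$. The objective and its optimal value are

$$f(\Phi)=\frac1M\sum_{a=1}^M\|\Phi^\top T_a\Phi\|_F^2,\qquad J_d=\max_{\Phi\text{ feasible}}f(\Phi). \tag{1}$$

**Graphs.** Let $G=([N],E)$ be a simple graph with $m\ge1$ edges and clique number $\omega$. A sum over $i\not\sim j$ runs over all *ordered* pairs of nonadjacent vertices. It includes $(i,i)$ whenever $i$ has no loop.

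Deciding whether $\omega\ge K$ is NP-hard (Karp, 1972), and it remains so when $3\le K\le N\le m$. Indeed, instances with $K\le2$ or $K>N$ are easy. In the others, adding a disjoint complete bipartite graph with $N$ vertices per side preserves the answer and gives at least $N^2\ge3N$ edges on $3N$ vertices.

## 3 Computational Hardness

We begin with the kernels (Section 3.1). We then prove the scalar theorem (Section 3.2) and apply its key inequality in every dimension (Section 3.3).

### 3.1 A Markov Embedding in a Complete Basis

For representation dimension $d$, take $s=2^{\lceil\log_2(N+d)\rceil}$ states, so that $N+d\le s\le2(N+d-1)$. Starting from $H=(1)$, the Sylvester recursion $H\mapsto\left(\begin{smallmatrix}H&H\\H&-H\end{smallmatrix}\right)$ gives an $s\times s$ sign matrix with orthogonal columns, one of which is $\mathbf{1}$. Divide *all* the other columns by $\sqrt s$ and list them in any order as $Q=[q_1\ \cdots\ q_{s-1}]$. They form an orthonormal basis of $\mathbf{1}^\perp$, so

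$$\Phi\text{ is feasible}\iff\Phi=QZ\text{ for some }Z\text{ with }Z^\top Z=I_d. \tag{2}$$

Define an edge kernel for $i\ne j$ and a loop kernel for each $i$ by

$$T_{ij}=\frac{\mathbf{1}\mathbf{1}^\top}{s}+\frac{q_iq_j^\top+q_jq_i^\top}{4},\qquad T_{ii}=\frac{\mathbf{1}\mathbf{1}^\top}{s}+\frac{q_iq_i^\top}{4}. \tag{3}$$

Loop kernels are needed only when $d\ge2$.

**Proposition 1 (Kernel properties).** *The kernels in equation 3 are rational, strictly positive, symmetric, and doubly stochastic, hence reversible for the uniform distribution. Each has signal strength $1/4$ and absolute spectral gap $3/4$. An edge kernel has entries in $\{1/(2s),1/s,3/(2s)\}$ and a centered operator of rank two.*

*Proof.* Every entry of $q_iq_j^\top$ is $\pm1/s$. Thus $4sT_{ij}$ has entries in $\{2,4,6\}$, and $4sT_{ii}$ has entries in $\{3,5\}$. Both kernels are symmetric and fix $\mathbf{1}$. The centered edge operator has eigenvalues $\pm1/4$ on $q_i\pm q_j$, and the centered loop operator has eigenvalue $1/4$ on $q_i$. Each vanishes on the orthogonal complement of these eigenvectors. □

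### 3.2 Hardness for a Single Feature

Take $d=1$ and one action $T_{ij}$ for each edge of $G$. These are exactly the instances in Theorem 2 of Anonymous (2027).

**Theorem 2 (Scalar value and hardness).** *For these kernels,*

$$J_1=\frac1{8m}\left(1-\frac1\omega\right). \tag{4}$$

*For $3\le K\le N$, the values at $\omega=K-1$ and $\omega=K$ differ by*

$$\Delta=\frac1{8mK(K-1)}>\frac1{4N^4}.$$

*It is NP-hard to decide whether $J_1\ge\tau$ for a given rational $\tau$, and NP-hard to estimate $J_1$ within additive error $1/(16N^4)$.*

*Proof.* Add isolated vertices to $G$ until its vertex set is $[s-1]$. This changes neither the actions nor $\omega$. By equation 2, the feasible features are $x=Qz$ with $\|z\|_2=1$, and $x^\top T_{ij}x=z_iz_j/2$. The products $z_i^2z_j^2$ sum to one over all ordered pairs, so

$$8m\,f(x)=1-\sum_{i\not\sim j}z_i^2z_j^2.$$

We claim that for every simple graph and every unit vector $z$ on its vertices,

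$$\sum_{i\not\sim j}z_i^2z_j^2\ge\frac1\omega. \tag{5}$$

Give vertex $i$ weight $z_i^2$. While vertices remain, choose one whose remaining nonneighbors, itself included, have the least total weight $t$, and delete those nonneighbors. By this choice, each deleted vertex $i$ satisfies $\sum_{j:\,j\not\sim i}z_j^2\ge t$. The pairs whose first vertex is deleted in this round therefore contribute at least $t^2$. Every surviving vertex is adjacent to the chosen one, so the chosen vertices form a clique and there are $k\le\omega$ rounds. The deleted weights $t_1,\dots,t_k$ sum to one, and Cauchy–Schwarz gives $\sum_\ell t_\ell^2\ge1/k\ge1/\omega$. This proves equation 5. Equality holds for the normalized indicator of a maximum clique, which proves equation 4.

Subtraction gives $\Delta$, and its lower bound follows from $2m<N^2$ and $K(K-1)<N^2$. Put $\tau=(1-1/K)/(8m)$. Then $J_1\ge\tau$ if $\omega\ge K$, and $J_1\le\tau-\Delta$ otherwise. Comparing an estimate with $\tau-\Delta/2$ decides CLIQUE whenever the error is at most $\Delta/4$, and $\Delta/4>1/(16N^4)$. The $ms^2$ kernel entries are computed from the Sylvester signs and have denominator $4s\le8N$, so the reduction takes polynomial time. □

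### 3.3 Hardness in Every Fixed Dimension

For general $d$, pad $G$ with isolated vertices to the vertex set $V=[s-d]$. Let $U=[s-1]\setminus V$ contain the remaining $d-1$ indices. Join each vertex of $U$ to every vertex, including itself. Use one action $T_{ij}$ for each edge between distinct vertices, and two copies of $T_{uu}$ for each $u\in U$. Each vertex of $U$ takes part in $s$ actions, so the total is $M\le m+(d-1)s$.

**Corollary 3 (Value and hardness in dimension $d$).** *For these kernels,*

$$J_d=\frac1{8M}\left(\frac{d(d+1)}2-\frac1\omega\right). \tag{6}$$

*For every fixed $d\ge1$, it is NP-hard to compare $J_d$ with a rational threshold, and NP-hard to estimate it within one quarter of the gap $1/[8MK(K-1)]$.*

*Proof.* Write a feasible representation as $\Phi=QZ$, and let $r_i=\Phi^\top q_i\in\mathbb{R}^d$ be the $i$th row of $Z$, written as a column. Put $S_{ij}=(r_ir_j^\top+r_jr_i^\top)/2$. Over all ordered pairs,

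$$\sum_{i,j}\|S_{ij}\|_F^2=\frac12\sum_{i,j}\Big(\|r_i\|_2^2\|r_j\|_2^2+(r_i^\top r_j)^2\Big)=\frac{\|Z\|_F^4+\|ZZ^\top\|_F^2}{2}=\frac{d^2+d}2.$$

An edge action has $\Phi^\top T_{ij}\Phi=S_{ij}/2$ and accounts for two ordered pairs. A loop action has $\Phi^\top T_{uu}\Phi=S_{uu}/4$ and occurs twice. Every adjacent ordered pair thus contributes $\|S_{ij}\|_F^2/8$ to $Mf(\Phi)$, and

$$8M f(\Phi)=\frac{d(d+1)}2-\sum_{i\not\sim j}\|S_{ij}\|_F^2. \tag{7}$$

All pairs in the last sum lie in $V$.

Choose a unit vector $c\in\mathbb{R}^d$ orthogonal to the $d-1$ vectors $r_u$ with $u\in U$. Then $z=Zc$ is a unit vector supported on $V$, and

$$\|S_{ij}\|_F\ge|c^\top S_{ij}c|=|z_iz_j|.$$

By equation 5 for the graph on $V$, the sum in equation 7 is at least $1/\omega$.

For equality, let the first column $z$ of $Z$ be the normalized indicator of a maximum clique of $G$, and let the other columns be the coordinate vectors $e_u$ with $u\in U$. Then $r_i=(z_i,0,\dots,0)^\top$ for $i\in V$, and the sum equals $1/\omega$. This proves equation 6. The instance has polynomial size, and the threshold and midpoint comparisons decide CLIQUE as in Theorem 2. □

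This recovers the accuracy in Corollary 3 of Anonymous (2027), which is one quarter of $1/[8M_dK(K-1)]$ with $M_d=m+(d-1)(d+2)m$. On our hard instances $3\le N\le m$, so $s\le2N+2(d-1)\le(d+2)m$. Hence $M\le M_d$, and our reduction tolerates at least as much error.

The hard instances also have no common eigenbasis. Since $m\ge N$, two edges $\{i,j\}$ and $\{j,k\}$ share a vertex, and $T_{ij}T_{jk}q_k=q_i/16$ while $T_{jk}T_{ij}q_k=0$. The centered edge operators are linearly independent because their matrices in the basis $Q$ have disjoint supports.

## 4 Conclusion

Hardness of action-conditioned self-prediction in every fixed dimension follows from one inequality for the missing actions. For a single feature the saving is modest. Equation 4 is equivalent to the Motzkin–Straus identity, so any proof must establish or cite that identity, and ours adds only a change of basis to a short proof of it. The larger saving is in higher dimensions, where one orthogonal vector replaces the penalty and perturbation analysis. We do not reprove the sampling and algorithmic theorems of Anonymous (2027), which are separate from the hardness theorem.

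## A Extended Related Work

**The original reduction.** The hardness statements, the state count, and both kernels in equation 3 are due to Anonymous (2027), where the loop kernel serves as an anchor repeated $(d+2)m$ times. That proof also counts dimensions to find a unit vector orthogonal to the anchors. It must then estimate what the rest of the representation gains from the graph actions. Joining $U$ to every vertex makes equation 7 available, and there the rest of the representation can only increase the subtracted sum.

**Quartic optimization.** Gurvits and Ioannou reduce CLIQUE to maximizing a sum of squared quadratic forms on the sphere, using one symmetric matrix per edge and the Motzkin–Straus identity (Ioannou, 2007; see also Gharibian, 2010). Their matrices are not transition kernels, and their variable is a single vector.

**Greedy proofs of Turán's theorem.** Equation 5 is the theorem of Motzkin & Straus (1965) in complementary form. Our proof runs the minimum degree greedy algorithm on the complement graph with vertex weights. The unweighted argument goes back to Erdős (1970), and Halldórsson & Radhakrishnan (1997) analyze the algorithm through the sizes of the deleted neighborhoods. We claim no novelty for this step.

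**Optimization over subspaces.** Lai et al. (2025) prove that quadratic optimization over orthogonal projectors $P$ of any fixed rank is NP-hard, using the Schur–Horn theorem and the Motzkin–Straus identity. Their reduction for growing rank also writes a graph objective as a constant minus a sum over nonedges. Tang et al. (2026) use the same two theorems to prove hardness in the presence of a linear term with a spectral gap. These reductions use only the diagonal entries of $P$. In equation 1, an edge action contributes a multiple of $P_{ii}P_{jj}+P_{ij}^2$ with $P=ZZ^\top$, so they do not apply directly.
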